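# LIFTING LOCATES ε-B-STATIONARY POINTS OF REGULAR BILEVEL PROGRAMS AND MPCCs IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the lower level of a smooth bilevel program satisfies the linear independence constraint qualification (LICQ) and the strong second-order condition (SSOC), uniformly on a level set. Getting close to an ε-B-stationary point is then still NP-hard. We prove that it takes polynomial time once the right-hand sides of the $k$ lower-level inequalities are shifted by a random vector, uniform in a small cube $[0,\sigma]^k$. With probability $1-\eta$, projected gradient steps on the lifted problem reach a point within distance $\rho$ of an exactly feasible, ε-strongly stationary point of the shifted problem. The number of steps is polynomial in $k$, $1/\varepsilon$, $1/\rho$, $1/\sigma$, $1/\eta$, the regularity constants and the initial objective gap. The stationary point is located, but not itself computed. The proof rests on a shadowing theorem that avoids a union bound over active sets. The result also holds for general complementarity-constrained programs under a uniform no-abnormal-multiplier condition, and for ReLU networks of any depth with randomly shifted biases and bounded internal sensitivities.

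**Key words.** bilevel optimization, lifting, mathematical programs with complementarity constraints, B-stationarity, smoothed analysis.

**AMS subject classifications.** 90C30, 90C33, 90C60, 68Q25

## 1. Introduction

We study bilevel nonlinear programs (NLPs) of the form

$$\begin{array}{ll}\underset{x}{\text{minimize}} & F(x,y)\\ \text{subject to} & \underset{y}{\text{minimize}}\ \ f(x,y)\quad\text{subject to}\quad h(x,y)\ge w,\end{array}\tag{1.1}$$

with twice continuously differentiable data, $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $h(x,y)\in\mathbb R^k$. The nominal problem has $w=0$. With $\mathcal L=f-h^Tz$, the lower-level optimality conditions give a mathematical program with complementarity constraints (MPCC):

$$\begin{array}{ll}\underset{x,y,z,s}{\text{minimize}} & F(x,y)\\ \text{subject to} & \nabla_y\mathcal L(x,y,z)=0,\qquad h(x,y)-s=w,\qquad 0\le z\perp s\ge0.\end{array}\tag{1.2}$$

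Our results concern (1.2). We do not assume a convex lower level. Under LICQ and SSOC, a feasible $y$ is a strict local solution of the lower-level problem.

MPCC-LICQ makes B-stationarity equivalent to strong stationarity [18], and it underlies the convergence theory of SQP methods [4]. Hatz, Leyffer, Schlöder and Bock [6] observed that lower-level LICQ and SSOC do not imply MPCC-LICQ for (1.2). They showed that it does hold after *lifting*, which turns $w$ into a penalized variable. However, their exact penalty loses MPCC-LICQ again, and their quadratic penalty is inexact. This leaves a basic question. Does a solution of the regular lifted problem lie near a solution of the problem with fixed $w$?

In the worst case it does not. We show that for random $w$ it does, with high probability and a penalty parameter of polynomial size, provided the lifted problem is solved with randomized warm starts. Under uniform smoothness, LICQ and SSOC, this gives a smoothed polynomial algorithm for getting within distance $\rho$ of an exactly feasible ε-B-stationary point (Theorem 2.1 and Corollary 2.1). MPCC-LICQ holds at that point with an inverse polynomial margin. The bound is polynomial in $1/\varepsilon$, $1/\rho$ and the regularity constants, not in their logarithms, and we count operations in exact arithmetic.

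To our knowledge, no polynomial bound of this kind was known. Methods that converge to B-stationary points solve combinatorial subproblems [14] or sample among exponentially many branches [7]. Methods that keep complementarity explicit and penalize the other constraints, as we do, guarantee M-stationary limits [8]. Scholtes and Stöhr [19] proved that MPCC-LICQ is generic, but without a margin. In the worst case, getting near a local minimizer is NP-hard for quadratic programs [1] and for linear bilevel programs [16].

In nonsmooth optimization, a guarantee of our type is called near-approximate stationarity. It can be reached in polynomial time for weakly convex functions [3] and for certain shallow networks [22]. For general Lipschitz functions it requires exponentially many queries [13], and even testing stationarity of a piecewise affine function is hard [21]. Polynomial bounds therefore usually concern Goldstein stationarity [11, 23]. This is also the notion used for constrained bilevel programs in [12], and for networks smoothed over their biases in [10]. It asks only for a small convex combination of nearby gradients, and does not imply that any nearby point is approximately stationary.

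We use the viewpoint of smoothed analysis [20]. The probabilistic step is related in spirit to the gap estimates of Beier and Vöcking [2]. Its proof applies the disjointness argument behind Poincaré recurrence once for each sign-constrained variable.

Section 2 gives two examples, states the main theorem, and proves it by means of a shadowing theorem. Section 3 treats general MPCCs and ReLU networks.

## 2. Lifting with a Random Target

We first fix notation. Problem (1.2) is a special case of

$$\text{P}(w):\qquad \text{minimize } F(v)\quad\text{subject to}\quad c(v)=(0,w),\quad v\in C.\tag{2.1}$$

Here $F$ and $c=(c_0,c_1)$ are continuously differentiable on $\mathbb R^N$, and $c_1$ has $k\ge1$ components. The set $C$ requires $p\ge1$ of the coordinates to be nonnegative, and some disjoint pairs of these to be complementary. The other coordinates are *free*. In (1.2) we have $v=(x,y,z,s)$, $c_0=\nabla_y\mathcal L$, $c_1=h-s$ and $p=2k$.

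Norms are Euclidean or spectral. The Jacobians of $c,c_0,c_1$ are $J,J_0,J_1$, and $J_B$ consists of the columns of $J$ with indices in $B$. We put $\operatorname{sur}(A)=\min_{\|\mu\|=1}\|A^T\mu\|$, with the value $+\infty$ if $A$ has no rows.

A *pattern* is a set of indices that contains all free indices and at most one member of each pair. For $v\in C$, the pattern $S(v)$ consists of the free indices and those with $v_j>0$. For a pattern $B$, let

$$K(B)=\{g\in\mathbb R^N:\ g_j=0\text{ if }j\in B;\ \ g_j\ge0\text{ if }j\notin B\text{ and }B\cup\{j\}\text{ is a pattern}\}.$$

MPCC-LICQ holds at $v$ if and only if $\operatorname{sur}(J_{S(v)}(v))>0$.

**Definition 2.1.** *A point $v\in C$ is ε-strongly stationary if, for some $\lambda$,*

$$\operatorname{dist}\big(\nabla F(v)+J(v)^T\lambda,\ K(S(v))\big)\le\varepsilon .$$

*A feasible point $v$ of* P$(w)$ *is ε-B-stationary if $\nabla F(v)^Td\ge-\varepsilon\|d\|$ for every $d$ in the tangent cone of the feasible set at $v$.*

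The first notion uses the exact pattern of $v$, but does not require $c(v)=(0,w)$. A feasible ε-strongly stationary point is ε-B-stationary, because every tangent $d$ satisfies $J(v)d=0$ and $g^Td\ge0$ for all $g\in K(S(v))$.

### 2.1. Two Motivating Examples

Let the lower level minimize $(y_1-x)^2+(y_2-x)^2$ subject to $y\ge w$, and let $F=-x+2y_1-2y_2$. Then $y_i=\max\{x,w_i\}$. If $w_1<w_2$, there is a strongly stationary local minimizer at $x=w_1$. If $w_1\ge w_2$, the reduced objective has slope at most $-1$ everywhere. Thus P$(0)$ has strongly stationary points with arbitrarily small constraint residual, but no feasible point that is even nearly stationary.

Here the misleading values of $w$ form a thin strip along $w_1=w_2$. In general there can be one such strip for each of $3^k$ patterns. The second example shows that the worst case is hard. It is in the spirit of [1, 16, 21], and we include it to show that the random shift is needed.

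**Proposition 2.1.** *Consider* (1.1) *with $w=0$, linear $F$, $f=\frac12\|y-Px-b\|^2$ and $h=y$. Let $\Phi(x)=F(x,y(x))$. It is NP-hard to find a point within distance $1/3$ of some $x$ with*

$$\Phi'(x;d)\ge-\|d\|/(2\sqrt n)\quad\text{for all }d,\tag{2.2}$$

*even if the data are polynomially bounded integers, $\Phi$ is coercive, and $\Phi(0)-\min\Phi$ is polynomially bounded.*

*Proof.* Take a graph with vertices $1,\dots,n-1$, edge set $E$ and maximum cut size $\gamma^*$. Let $1\le\gamma\le|E|$ be an integer, and define

$$\begin{aligned}\Theta(x)&=(4\gamma-1)x_n-2\sum_{ij\in E}|x_i-x_j|+8|E|\sum_{i<n}\big[(x_i-x_n)_++(-x_i-x_n)_+\big],\\ \Phi(x)&=\Theta(x)+8|E|(x_n-1)_+ .\end{aligned}$$

Since $y(x)=(Px+b)_+$, the function $\Phi$ has the required form.

Let $q\in\{0,\pm1\}^n$ be nonzero. If $q_n\le0$, then $\Theta(q)\ge1$. If $q_n=1$, then $\Theta(q)$ is odd, and its least value over such $q$ is $4\gamma-1-4\gamma^*$.

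Thresholding at the distinct nonzero values of $|x_i|$ writes any $x\ne0$ as $\sum_l\alpha_lq^l$, with $q^l$ as above, $\alpha_l>0$ and $\sum_l\alpha_l=\|x\|_\infty$. Thresholding preserves all inequalities $\pm x_i\ge\pm x_j$, so $\Theta$ is linear on the cone spanned by the $q^l$. It follows that $\Theta(x)\ge\|x\|_\infty-4|E|(x_n)_+$, and hence $\Phi(x)\ge\|x\|_\infty-4|E|$. It also follows that $\Theta'(x;\pm q^l)=\pm\Theta(q^l)$. Therefore (2.2) fails at every $x\neq0$ with $x_n<1$.

If $\gamma^*\ge\gamma$, then (2.2) also fails at $0$, so all its solutions have $x_n\ge1$. If $\gamma^*<\gamma$, then $\Phi'(x;-x)\le-\Theta(x)\le-\|x\|_\infty$, so the only solution is $0$. A point within $1/3$ of a solution distinguishes the two cases. □

### 2.2. Locating Stationary Points of Bilevel NLPs

**Assumption 2.1.** *A feasible point $v^0$ of* P$(0)$ *and constants $L,\Delta\ge1$ are given. The following hold at every point $v$ of*

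$$\Omega=\{v\in C:\ \|c(v)\|\le1/L,\ \ F(v)\le F(v^0)+1\}.$$

- (A1) *On the closed ball of radius $1/L$ about $v$, the maps $\nabla F$ and $J$ are bounded by $L$ and $L$-Lipschitz, and $F\ge F(v^0)+1-\Delta$.*
- (A2) *$\operatorname{sur}\big((J_0(v))_{G(v)}\big)\ge1/L$, where $G(v)$ consists of the free indices and those with $v_j>1/L$.*
- (A3) *$\|\lambda\|\le L\operatorname{dist}(J(v)^T\lambda,K(B))$ for all $\lambda$ and all patterns $B\supseteq S(v)$.*

Condition (A2) is a uniform MPCC-LICQ for the lifted problem, in which $w$ is a variable. Condition (A3) is a uniform version of the no-abnormal-multiplier condition [15]. We do not assume MPCC-LICQ for any P$(w)$.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $\varepsilon,\rho,\eta\in(0,1]$, and let $w$ be uniform in $[0,\sigma]^k$ with $0<\sigma\le1/(16L^2\sqrt k)$. Algorithm 2.1 below returns a point $\bar v\in\Omega$ after at most*

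$$O\!\left(\frac{kp^2L^9\Delta}{\varepsilon^3\eta}\left[\frac1\sigma+\frac{k^2p^2L^7\Delta}{\varepsilon^2\eta^2}\Big(\frac1\rho+\frac{p^3L^5}{\varepsilon\eta}\Big)\right]\right)\tag{2.3}$$

*projected gradient steps, where the implied constant is absolute. With probability at least $1-\eta$ over $w$ and the choices of the algorithm, there is a point $v^*$ such that*

1. *$\|v^*-\bar v\|\le\min\{\rho,1/L\}$;*
2. *$v^*$ is feasible for* P$(w)$ *and ε-strongly stationary, hence ε-B-stationary;*
3. *MPCC-LICQ holds at $v^*$, with $\operatorname{sur}(J_{S(v^*)}(v^*))\ge\varepsilon/(64pL^2)$.*

A step needs one evaluation of $\nabla F$ and $c$, one product with $J^T$, and a projection onto $C$, which costs $O(N)$ operations. We have not tried to optimize the exponents.

Before proving the theorem, we derive its assumptions from LICQ and SSOC. For (1.2), let $H=\nabla^2_{yy}\mathcal L$, and let $A$ be the matrix with rows $A_i=\nabla_yh_i^T$. With a constant $\kappa\ge1$, the uniform versions of LICQ and SSOC are

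$$\begin{aligned}&\|A^T\nu\|\ge\|\nu\|/\kappa&&\text{whenever }\nu_i=0\text{ for all }i\text{ with }s_i>0,\\&d^THd\ge\|d\|^2/\kappa&&\text{whenever }A_id=0\text{ for all }i\text{ with }z_i>1/\kappa.\end{aligned}\tag{2.4}$$

The next proposition makes [6, Theorem 2.1] and a consequence of strong regularity [15, 17] quantitative.

**Proposition 2.2.** *Let $v\in C$ satisfy* (2.4) *and $\|H\|,\|A\|\le\kappa$. Then* (A2) *and* (A3) *hold at $v$ with $L=20\kappa^5$, even after the columns of $x$ are deleted.*

*Proof.* For $\lambda=(\mu,\nu)$, the blocks of $J^T\lambda$ that belong to $y,z,s$ are $H\mu+A^T\nu$, $-A\mu$ and $-\nu$. Let $A_+$ consist of the rows with $z_i>1/\kappa$. Split $\mu=\mu_0+\mu_1$ orthogonally, with $\mu_0$ the projection onto $\ker A_+$. By (2.4), $\|\mu_1\|\le\kappa\|A_+\mu\|$ and $\mu^TH\mu\ge\|\mu_0\|^2/(2\kappa)-3\kappa^3\|\mu_1\|^2$. Hence

$$\|\mu\|^2\le2\kappa\,\mu^TH\mu+7\kappa^6\|A_+\mu\|^2.\tag{2.5}$$

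This gives $\|\mu\|\le5\kappa^3\max\{\|H\mu\|,\|A_+\mu\|\}$, which proves (A2).

For (A3), let $B\supseteq S(v)$ and $g\in K(B)$ satisfy

$$\|H\mu+A^T\nu\|\le e,\qquad\|A\mu+g_z\|\le e,\qquad\|\nu+g_s\|\le e.$$

The definition of $K(B)$ gives $g_z^Tg_s\ge0$ and $\|A_+\mu\|\le e$, and $g_s$ vanishes where $s_i>0$. Moreover $\|A^Tg_s-H\mu\|\le2\kappa e$, so (2.4) yields $\|g_s\|\le\kappa^2(\|\mu\|+2e)$. Therefore

$$\mu^TH\mu\le(A\mu)^Tg_s+2\kappa e\|\mu\|\le e\|g_s\|+2\kappa e\|\mu\|\le3\kappa^2e\|\mu\|+2\kappa^2e^2.$$

Now (2.5) gives $\|\mu\|\le8\kappa^3e$, and then $\|\nu\|\le11\kappa^5e$. □

Under LICQ and SSOC, a lower-level KKT point extends to a locally unique KKT point that is Lipschitz and directionally differentiable in $x$ [9, 17]. We write $\Phi_w(x)=F(x,y(x))$ for the resulting reduced objective near $v^*$.

**Corollary 2.1.** *Let $v^0$ be feasible for* (1.2) *with $w=0$. Suppose that* (2.4)*, and* (A1) *with $\kappa$ in place of $L$, hold at all $v\in C$ with $\|c(v)\|\le1/\kappa$ and $F(v)\le F(v^0)+2$. Then Theorem 2.1 applies with $L=20\kappa^5$ and $p=2k$, and its point $v^*$ satisfies*

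$$\Phi_w'(x^*;d_x)\ge-2L^2\varepsilon\|d_x\|\quad\text{for all }d_x\in\mathbb R^n.$$

*Proof.* Proposition 2.2 gives Assumption 2.1. It also applies at $v^*$, since $F(v^*)\le F(\bar v)+1$ and $\|w\|\le1/\kappa$. Let $d$ be the derivative of $(x,y,z,s)$ in the direction $d_x$. It is a tangent vector, and it is supported in a maximal pattern $B\supseteq S(v^*)$. Deleting the columns of $x$ from $J_B(v^*)$ leaves a square matrix, whose inverse has norm at most $L$ by Proposition 2.2. Since $J(v^*)d=0$, we get $\|d\|\le2L^2\|d_x\|$. The claim follows from ε-B-stationarity. □

**Remark 2.1.** A finite $\kappa$ exists under pointwise hypotheses. Let the data be $C^3$, and let $\{v\in C:\|c(v)\|\le\gamma,\ F(v)\le F(v^0)+2\}$ be compact for some $\gamma>0$. Suppose that LICQ and SSOC hold at the points of this set with $c(v)=0$. If (2.4) failed for every $\kappa$, a limit of the offending points would violate LICQ or SSOC.

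**Remark 2.2.** The instances of Proposition 2.1 have $H=A=I$ and $\|y-y(x)\|\le\|c(v)\|$ on $C$, so $\kappa$ and $\Delta$ are polynomially bounded. The same task is thus NP-hard at $w=0$ and polynomial for random $w$. Also, whenever $F$ is convex and $c$ is affine, $v^*$ is an exact local minimizer of P$(w)$ after a linear term of norm at most $\varepsilon$ is added to $F$. This term is minus the residual in Definition 2.1.

### 2.3. Shadowing Lifted Solutions

Assumption 2.1 is in force for the rest of Section 2. We set

$$\theta=\frac{\varepsilon}{32pL^2},\qquad M=\Big\lceil\frac{6p}{\eta}\Big\rceil,\qquad r=\min\Big\{\frac\rho2,\ \frac{\theta}{32pML^3}\Big\}.\tag{2.6}$$

For a side length $0<\ell\le r/(2p)$, to be chosen later, we also set

$$t=\frac{\ell}{2kML^3},\qquad\delta=\frac{\theta t}{8}.\tag{2.7}$$

Two things can prevent us from removing a small constraint residual. The Jacobian $J_{S(v)}$ may be nearly rank deficient, and the correction may make a small variable negative. The first lemma deals with the rank, using the ratio test from the proof of Carathéodory's theorem.

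**Lemma 2.1.** *If $v\in\Omega$ is $(\varepsilon/4)$-strongly stationary, there are a pattern $B$ and a vector $\lambda$ with*

$$B\supseteq S(v),\quad\|\lambda\|\le2L^2,\quad\operatorname{dist}\big(\nabla F(v)+J(v)^T\lambda,K(B)\big)\le\frac\varepsilon2,\quad\operatorname{sur}(J_B(v))\ge\theta.\tag{2.8}$$

*Proof.* We maintain $B$, $\lambda$ and $g\in K(B)$ with residual $e=\|\nabla F+J^T\lambda-g\|\le\varepsilon/2$. Initially $B=S(v)$ and $e\le\varepsilon/4$. By (A3), $\|\lambda\|\le L(L+e)\le2L^2$.

Suppose that $\|J_B^T\mu\|<\theta$ for a unit vector $\mu$. Let $q$ be $J^T\mu$ with its entries in $B$ set to zero. Since $\|J^T\mu-q\|<1/L$, condition (A3) gives $q\notin K(B)$. Hence there is a largest $\tau\ge0$ with $g'=g+\tau q\in K(B)$. At this value, $g'_j=0$ for some $j\notin B$ such that $B'=B\cup\{j\}$ is a pattern. Then $g'\in K(B')$.

Put $\lambda'=\lambda+\tau\mu$. The new residual is at most $e+\tau\theta$, so (A3) gives

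$$\tau\le\|\lambda\|+\|\lambda'\|\le4L^2+L\theta\tau .$$

Thus $\tau\le8L^2$, and the residual grows by at most $8L^2\theta=\varepsilon/(4p)$. The pattern can be enlarged at most $p$ times, so the process ends with (2.8). □

The second lemma deals with the signs. Its bound does not depend on the number of sets.

**Lemma 2.2.** *Let $Q\subset\mathbb R^k$ be an axis-parallel cube of side $\ell$. Let $I$ have at most $p$ elements, and let $a_j\in\mathbb R^k$ satisfy $\|a_j\|_\infty\le\ell/(kM)$ for $j\in I$. Let $(X_B)$ be a finite family of compact subsets of $\mathbb R^k$, labeled by index sets $B$. Then there is a Borel set $Z\subseteq Q$ of volume at most $3p\ell^k/M$ with the following property. Every $w\in Q\setminus Z$ that lies in $\bigcup_BX_B$ can be written, for some $B$, as*

$$w=\omega+\sum_{j\in B\cap I}m_ja_j,\qquad\omega\in X_B,\quad m_j\in\{1,\dots,M\}.\tag{2.9}$$

*Proof.* Number the elements of $I$ as $1,\dots,|I|$, and write $[M]=\{1,\dots,M\}$. Consider the compact sets

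$$Y_i=\bigcup_B\Big(X_B+\sum_{j\in B\cap I,\ j\le i}[M]\,a_j\Big),\qquad i=0,\dots,|I|.$$

Then $Y_0=\bigcup_BX_B$, and $Y_{|I|}$ is the set of points of the form (2.9). So we may take $Z=\bigcup_iZ_i$, where $Z_i=(Q\cap Y_{i-1})\setminus Y_i$.

Write $Y_{i-1}=U\cup U'$, where $U$ collects the terms with $i\in B$ and $U'$ collects the others. Then $Y_i=(U+[M]a_i)\cup U'$, and therefore

$$Z_i\subseteq U\setminus(U+[M]a_i).$$

No two points of $Z_i$ can differ by $ma_i$ with $m\in[M]$. Hence the sets $Z_i,\ Z_i+a_i,\dots,Z_i+Ma_i$ are pairwise disjoint. They have equal volume and lie in a box of volume at most $(1+1/k)^k\ell^k<3\ell^k$. Thus $Z_i$ has volume at most $3\ell^k/M$. □

The set $B$ in (2.9) need not be one for which $w\in X_B$. This freedom replaces the union bound. It is also the reason why our argument does not construct $v^*$.

**Theorem 2.2 (shadowing).** *Fix $\bar v\in\Omega$ and an axis-parallel cube $Q$ of side $\ell$. There is a Borel set $Z\subseteq Q$ of volume at most $\frac\eta2\ell^k$ such that the following holds for all $w\in Q\setminus Z$. If some $(\varepsilon/4)$-strongly stationary $v\in\Omega$ satisfies*

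$$\|v-\bar v\|\le r\quad\text{and}\quad\|c(v)-(0,w)\|\le\delta,\tag{2.10}$$

*then* P$(w)$ *has a feasible ε-strongly stationary point $v^*$ with $\|v^*-\bar v\|\le2r$ and $\operatorname{sur}(J_{S(v^*)}(v^*))\ge\theta/2$.*

*Proof.* Let $G=G(\bar v)$, and let $I$ be its complement. By (A1) and (A2), for each $j\in I$ there is a vector $d^j$, supported in $G\cup\{j\}$, with

$$d^j_j=1,\qquad J_0(\bar v)d^j=0,\qquad\|d^j\|\le2L^2.$$

Put $a_j=tJ_1(\bar v)d^j$, so that $\|a_j\|\le2L^3t=\ell/(kM)$.

For each pattern $B$, let $X_B$ be the set of $\omega$ for which some $v\in\Omega$ and $\lambda$ satisfy (2.8), $\|v-\bar v\|\le r$ and $\|c(v)-(0,\omega)\|\le\delta$. These conditions define a compact set of triples $(v,\lambda,\omega)$, so $X_B$ is compact. Take $Z$ from Lemma 2.2.

Let $w\in Q\setminus Z$ satisfy the hypothesis. By Lemma 2.1 it lies in $\bigcup_BX_B$, so it has a representation (2.9). From now on, $v$ and $\lambda$ denote witnesses of $\omega\in X_B$ in that representation. Since $r<1/L$, we have $G\subseteq S(v)\subseteq B$.

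*Moving away from the bounds.* The vector $d=t\sum_{j\in B\cap I}m_jd^j$ is supported in $B$ and satisfies

$$d_j\ge t\ \ (j\in B\cap I),\qquad J(\bar v)d=(0,w-\omega),\qquad\|d\|\le2pML^2t\le r/2.$$

By (A1) and (2.6),

$$\|c(v+d)-(0,w)\|\le\delta+2Lr\|d\|\le\theta t/4.$$

*Restoring feasibility.* By (2.8), $J(v)$ has a right inverse $R$ with $\|R\|\le1/\theta$ whose range is supported in $B$. On the ball $\|\xi\|\le\theta t/2$, define

$$\Gamma(\xi)=\xi-\big[c(v+d+R\xi)-(0,w)\big].$$

On this ball, $\|d+R\xi\|\le r/2+t/2\le r$. Hence $\Gamma'(\xi)=(J(v)-J(v+d+R\xi))R$ has norm at most $Lr/\theta\le1/2$. Also $\|\Gamma(0)\|\le\theta t/4$. So $\Gamma$ is a contraction of the ball and has a fixed point $\xi$. The point $v^*=v+d+R\xi$ satisfies $c(v^*)=(0,w)$, $\|v^*-v\|\le r$ and $\|v^*-\bar v\|\le2r$.

Its coordinates outside $B$ vanish. For $j\in B\cap I$ we have $v_j^*\ge t-t/2>0$. For sign-constrained $j\in G$ we have $v^*_j\ge1/L-2r>0$. Thus $v^*\in C$ and $S(v^*)=B$.

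*Stationarity.* Passing from $v$ to $v^*$ changes $\nabla F+J^T\lambda$ by at most $Lr(1+2L^2)\le\varepsilon/2$. It changes $J_B$ by at most $Lr\le\theta/2$. The remaining claims follow from (2.8). □

### 2.4. Driving the Lifting Variables to the Target

Theorem 2.2 requires $\bar v$ to be chosen independently of the position of $w$ inside $Q$. We therefore show the solver only random points of $Q$, and never $w$ itself. For a target $\omega$, we minimize over $C$ the function

$$\Psi_\omega(v)=F(v)+\frac\pi2\|c(v)-(0,\omega)\|^2,\qquad\pi=\frac{2L^2}{\delta}.$$

This is the $\ell_2$-lifted objective of [6], centered at $\omega$. The lifting variables have been eliminated, and $c_0$ is penalized as well.

Let $\beta=10\pi L^2$. A projected gradient step replaces $u$ by a point $u^+$ of $C$ nearest to $u-\nabla\Psi_\omega(u)/\beta$, with ties broken by index. We start from $v$, stop at the first step with $\beta\|u^+-u\|\le\varepsilon/6$, and denote the last $u^+$ by $\operatorname{PG}(v,\omega)$.

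**Lemma 2.3.** *Suppose that $\delta\le1/(4\Delta)$, $\|\omega\|\le1/(2L)$, $v\in\Omega$ and $\Psi_\omega(v)\le F(v^0)+1$. Then $v'=\operatorname{PG}(v,\omega)$ is well defined, lies in $\Omega$, is $(\varepsilon/4)$-strongly stationary, and satisfies $\|c(v')-(0,\omega)\|\le\delta$. The decrease $D=\Psi_\omega(v)-\Psi_\omega(v')$ is nonnegative, the number of steps is at most $1+144\beta D/\varepsilon^2$, and*

$$\|v'-v\|\le24D/\varepsilon+r/2.\tag{2.11}$$

*Proof.* Let $u\in\Omega$ be an iterate with $\Psi_\omega(u)\le F(v^0)+1$. On the ball of radius $1/L$ about $u$ we have $\|c-(0,\omega)\|\le3$. So $\nabla\Psi_\omega$ is Lipschitz there with constant $L+\pi(L^2+3L)\le\beta/2$. Since $\|\nabla\Psi_\omega(u)\|\le3\pi L$, the step has length at most $6\pi L/\beta<1/L$. Comparing $u^+$ with $u$ in the projection problem then gives

$$\Psi_\omega(u^+)\le\Psi_\omega(u)-\frac\beta4\|u^+-u\|^2.$$

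In particular $F(u^+)\le F(v^0)+1$ and $\|c(u^+)-(0,\omega)\|\le\sqrt{2\Delta/\pi}\le1/(2L)$. Thus $u^+\in\Omega$.

Every step except the last lowers $\Psi_\omega$ by at least $\varepsilon^2/(144\beta)$, and also by at least $\varepsilon/24$ times its length. The last step has length at most $\varepsilon/(6\beta)\le\delta\le r/2$. This proves the step count and (2.11).

Optimality of the projection gives $\nabla\Psi_\omega(u)+\beta(u^+-u)\in K(S(u^+))$. At termination, $\nabla\Psi_\omega(v')$ is therefore within $\frac32\cdot\frac\varepsilon6=\frac\varepsilon4$ of $K(S(v'))$. This is Definition 2.1 with $\lambda=\pi(c(v')-(0,\omega))$. By (A3), $\|\lambda\|\le2L^2=\pi\delta$. □

We now fix the remaining parameters:

$$T=\Big\lceil\frac{96\Delta}{\varepsilon r\eta}\Big\rceil,\qquad\ell_0=\frac{\theta}{128k^2ML^5T},\qquad\ell=\frac{\sigma}{\lceil\sigma/\ell_0\rceil},\qquad T_0=\Big\lceil\frac{\sqrt k\,\sigma}{\delta}\Big\rceil.\tag{2.12}$$

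They satisfy $\ell\le r/(2p)$ and $\delta\le\ell\le\min\{\sigma,1/(4\Delta)\}$, as required above.

**Algorithm 2.1.**

1. Divide $[0,\sigma]^k$ into cubes of side $\ell$. Let $Q$ be the cube that contains $w$, and let $\omega_Q$ be its lowest corner.
2. Put $\omega^i=(i/T_0)\,\omega_Q$ for $0\le i\le T_0$. Draw $\omega^i$ independently and uniformly from $Q$ for $T_0<i\le T_0+T$.
3. Compute $v^i=\operatorname{PG}(v^{i-1},\omega^i)$ for $i=1,\dots,T_0+T$.
4. Draw $i^*$ uniformly from $\{T_0+1,\dots,T_0+T\}$, and return $\bar v=v^{i^*-1}$.

Returning a random iterate is a standard device in stochastic optimization [5].

### 2.5. Complexity Analysis

*Proof of Theorem 2.1.* We first bound the cost of changing targets. Let

$$\zeta_i=\frac\pi2\big(\delta+\|\omega^i-\omega^{i-1}\|\big)^2.$$

For $i\le T_0$ we have $\zeta_i\le4L^2\delta$. These terms sum to at most $4L^2(\sqrt k\sigma+\delta)\le1/2$. For $i>T_0$ we have

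$$\zeta_i\le2\pi k\ell^2=64k^2ML^5\ell/\theta\le1/(2T).$$

Hence $\sum_i\zeta_i\le1$.

By induction, Lemma 2.3 applies in every round. Indeed, $\|c(v^{i-1})-(0,\omega^{i-1})\|\le\delta$ gives

$$\Psi_{\omega^i}(v^{i-1})\le F(v^{i-1})+\zeta_i\le F(v^0)+\sum_{j\le i}\zeta_j,$$

and the lemma then gives $F(v^i)\le\Psi_{\omega^i}(v^{i-1})$. The decrease $D_i$ in round $i$ is at most $F(v^{i-1})+\zeta_i-F(v^i)$. By (A1),

$$\sum_iD_i\le\Delta.\tag{2.13}$$

All of this holds for every choice of the last $T$ targets in $Q$.

The total number of steps is at most $T_0+T+144\beta\Delta/\varepsilon^2=O(L^4\Delta/(\varepsilon^2\delta))$. Substituting (2.6), (2.7), (2.12) and $1/\ell\le1/\sigma+1/\ell_0$ gives (2.3).

By (2.11), a round with $\|v^i-v^{i-1}\|>r$ has $D_i>\varepsilon r/48$. By (2.13), there are at most $48\Delta/(\varepsilon r)\le\eta T/2$ such rounds.

Now condition on $Q$. Then $w$ is uniform in $Q$ and independent of $\bar v$. The same is true of $\omega^{i^*}$. So $(\bar v,w)$ and $(\bar v,\omega^{i^*})$ have the same law, and

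$$\Pr\big[\|\operatorname{PG}(\bar v,w)-\bar v\|>r\big]=\Pr\big[\|v^{i^*}-v^{i^*-1}\|>r\big]\le\eta/2.$$

Outside this event, Lemma 2.3 shows that $v=\operatorname{PG}(\bar v,w)$ satisfies the hypothesis of Theorem 2.2. Given $Q$ and $\bar v$, the exceptional set $Z$ of that theorem is fixed, and it contains $w$ with probability at most $\eta/2$. Hence the conclusion of Theorem 2.2 holds with probability at least $1-\eta$. Since $2r\le\min\{\rho,1/L\}$ and $\theta/2=\varepsilon/(64pL^2)$, the three claims follow. □

## 3. General MPCCs and ReLU Networks

The proof of Theorem 2.1 does not use bilevel structure. Consider the shifted form of the general MPCC in [6, Section 3]:

$$\text{minimize }F(x,y)\quad\text{subject to}\quad h(x,y)-s=w,\quad s\ge0,\quad0\le x_1\perp x_2\ge0,\tag{3.1}$$

where $x=(x_1,x_2)$. Every equation is shifted, so $c_0$ is empty and (A2) holds trivially.

**Corollary 3.1.** *If a feasible point of* (3.1) *with $w=0$ is given, and* (A1) *and* (A3) *hold on $\Omega$, then Theorem 2.1 applies to* (3.1).

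Our second application is to nested nonsmooth functions. Let $F$ and $\psi=(\psi_1,\dots,\psi_k)$ be twice continuously differentiable, and define

$$\Phi_w(x)=F(x,a),\qquad a_i=\max\{0,\ \psi_i(x,a_1,\dots,a_{i-1})-w_i\},\quad i=1,\dots,k.\tag{3.2}$$

This includes ReLU networks of any depth in which every gate receives its own bias shift. Minimizing $\Phi_w$ is problem P$(w)$ with $v=(x,a,b)$, $c=c_1=\psi(x,a)-a+b$ and $0\le a\perp b\ge0$. A forward evaluation at any $x^0$ with $w=0$ provides $v^0$. Let $W$ be the Jacobian of $\psi$ with respect to $a$. It is strictly lower triangular.

**Corollary 3.2.** *Let $\kappa,\Delta\ge1$. Suppose that the following hold within distance one of $\{v\in C:\|c(v)\|\le1,\ F(v)\le F(v^0)+1\}$:*

- *the first and second derivatives of $F$ and $\psi$ have norm at most $\kappa$, and $F\ge F(v^0)+1-\Delta$;*
- *$\|(I-W\Lambda)^{-1}\|\le\kappa$ for all diagonal matrices $\Lambda$ with entries in $[0,1]$.*

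*Let $\varepsilon,\rho,\eta\in(0,1]$, and let $w$ be uniform in $[0,\sigma]^k$ with $0<\sigma\le1/(144\kappa^2\sqrt k)$. Then a number of projected gradient steps polynomial in $k,\kappa,\Delta,1/\varepsilon,1/\rho,1/\sigma,1/\eta$ yields a point $\bar x$ with the following property. With probability at least $1-\eta$, some $x^*$ satisfies*

$$\|x^*-\bar x\|\le\rho\qquad\text{and}\qquad\Phi_w'(x^*;d_x)\ge-\varepsilon\|d_x\|\quad\text{for all }d_x.$$

*Proof.* Condition (A1) holds with $L=3\kappa$, and (A2) is trivial. For (A3), let $g\in K(B)$ satisfy $\|J^T\lambda-g\|\le e$. The blocks of $a$ and $b$ give

$$\|W^T\lambda-\lambda-g_a\|\le e,\qquad\|\lambda-g_b\|\le e.$$

Since $(g_a)_i(g_b)_i\ge0$ for all $i$, we can write $g_b=\Lambda(g_a+g_b)$ with $\Lambda$ as in the statement. Then $\|(I-\Lambda W^T)\lambda\|\le3e$, so $\|\lambda\|\le3\kappa e$.

Apply Theorem 2.1 with tolerance $\varepsilon/(2\kappa^2)$. Let $d=(d_x,d_a,d_b)$ be the directional derivative of the forward evaluation at $x^*$, and put $u=d_a-d_b$. For some diagonal $\Lambda$ with entries in $\{0,1\}$,

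$$d_a=\Lambda u,\qquad d_b=(\Lambda-I)u,\qquad(I-W\Lambda)u=(\partial\psi/\partial x)\,d_x.$$

Hence $\|d\|\le2\kappa^2\|d_x\|$, and B-stationarity at the chosen tolerance gives the claim. □

The matrix $(I-W\Lambda)^{-1}$ measures how a change at one gate affects the later gates. Depth enters the bound only through $k$ and $\kappa$, although $\kappa$ can grow exponentially with depth in a badly scaled network. The conclusion implies near-approximate Clarke stationarity. It also rules out points $x^*$ such as the origin for $-|x|$.

## 4. Conclusion

For a uniformly regular lower level and a small random right-hand side, lifting locates an exactly feasible ε-B-stationary point in polynomial time. Without the random shift, this task is NP-hard. MPCC-LICQ of the lifted problem supplies one direction for each small sign-constrained variable. Recurrence along these directions shows that approximately feasible stationary points are shadowed by feasible ones for most right-hand sides. The same argument covers general MPCCs and ReLU networks under the bounds stated in Section 3.

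The recurrence argument does not identify the active set of the shadowing point. We do not know whether that point can itself be computed in smoothed polynomial time, or whether a second-order version of Theorem 2.1 holds.
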